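\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\kk}{\mathbf{k}}

\begin{document}

\title{On the False Drop Curves of Superimposed Random Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A superimposed code of length $n$ has to serve records of every weight $r$. The false drop curves $r\mapsto\vartheta_r$ attainable by arbitrary code word distributions are determined to first order in the exponent, for large $r$ and $n/r$. Every code is matched, at all these weights simultaneously, by a code that sets one bit in each of several blocks of suitable sizes. The curves obey an area law, $\sum_{r\ge r_0}\ln(1/\vartheta_r)\le(\pi^2/6+\eps)n$, where $r_0$ depends only on $\eps$ and the constant is sharp. In the same asymptotic regime, isotropic codes are far from optimal over wide ranges of weights, and an optimal code is found for sources of log-concave weight distribution.
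\end{abstract}

\section{Introduction}
A chemical database answers a substructure query in two passes. Every descriptor, such as a ring size or a small subgraph, owns a code word of $n$ bits, and a compound is filed under the bitwise \emph{or} of the words of its descriptors. The first pass discards the compounds whose string lacks a bit of the query string, and the survivors go on to graph matching. A survivor that does not have the requested descriptors is a \emph{false drop}. The Bloom filter \cite{Blo70} works on the same principle.

We identify bitstrings with subsets of $\{1,\dots,n\}$. A \emph{code} is a random subset $X$ with an arbitrary distribution, and the descriptors receive independent copies of it. A record with $r$ descriptors survives a query for $s$ other descriptors with probability
\begin{equation}
\vartheta_{r,s}=\Pr\left(X'_1\cup\dots\cup X'_s\subseteq X_1\cup\dots\cup X_r\right).
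\end{equation}
We call $r$ the \emph{weight} of the record and write $\vartheta_r=\vartheta_{r,1}$ and $\cE(r)=\ln(1/\vartheta_r)$.

G\"unther \cite{Gun08} develops the theory of \emph{isotropic} codes, whose distribution is invariant under permutations of the positions. Like Roberts \cite{Rob79} he arrives at words of fixed weight that turn on half of the target bits. This gives $\cE(r)\approx(\ln2)^2n/r$ at the weight for which the code was designed. But a database holds both small and large molecules. G\"unther observes that non random codes \cite{KS64} cannot be relied on beyond their design weight, and for a source of varying weight he proposes a single compromise. This raises a question that we have not found in the literature: \emph{which functions $\cE(r)$ can one code achieve, and must a gain at one weight be paid for at another?}

The answer is expressed through the function
\begin{equation}\label{eqg}
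g(x)=-\ln\left(1-e^{-x}\right),\qquad
\max_{x>0}xg(x)=(\ln2)^2,\qquad\int_0^\infty g(x)\,dx=\frac{\pi^2}{6}.
\end{equation}
However the bits of a code depend on one another, there are numbers $b_1,\dots,b_n$ such that $\cE(r)\le\sum_ib_ig(rb_i)+\eps n/r$ for all $r\ge r_0(\eps)$ at once. Conversely, where $n/r$ is large as well, each such curve is attained up to the same error by cutting the string into blocks and setting one random bit per block. The errors in the upper bound can be summed over $r$, and we obtain the \emph{area law}
\begin{equation}\label{eqarea}
\sum_{r\ge r_0(\eps)}\cE(r)\le\left(\frac{\pi^2}{6}+\eps\right)n.
\end{equation}
Thus each position contributes at most $\pi^2/6$ in total, and the designer can only choose the weights at which it contributes.

Earlier work treats one weight at a time. Alon, Gilboa and Gueron \cite{AGG} ask for the least $\vartheta_r$ at a given $r$. Hunter, Milojevi\'c, Sudakov and Tomon \cite{HMST} show that the best exponent has order $n/r$, and D'yachkov et al.\ \cite{DVPS} give random coding bounds for words of fixed weight. Read at a single large weight, our bound yields the constant $(\ln2)^2$.

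The closest predecessor of our formula is due to M\'ezard and Toninelli \cite{MT}. For independent source bits they obtain a lower bound of the same product shape from the FKG inequality. It concerns an average over the record weight, however. Once $n$ is much larger than $r^2$, that average can be dominated by records much heavier than $r$, so it does not control $\vartheta_r$. Filters for sets of unknown size \cite{PSW} let their memory grow, which a fixed superimposed code cannot do.

Our results concern probabilities averaged over the code generation, and queries with $s$ small compared to $r$. The threshold $r_0$ does not depend on $n$, but the proof makes it very large. Nothing is claimed about optimality at small weights.

Section~\ref{secover} supplies the main tool, an inequality for the overlap of two sparse random sets. Section~\ref{seccover} turns it into an estimate for covering probabilities. The false drop curves are determined in section~\ref{seccurve}. Section~\ref{secclass} allows different classes of descriptors to use different codes, and section~\ref{secsource} lets the record weight be random.

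\section{Overlaps of sparse bit distributions}\label{secover}
The \emph{densities} of a random set $Y$ are the numbers $\Pr(i\in Y)$. Entropy and mutual information are measured in nats, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

\begin{definition}
For random sets $Y,W$ and numbers $\theta_i\ge0$, $\beta>0$ let
\begin{align}
V_\theta(Y,W)&=\max\Big\{\E\sum_{i\in Y\cap W}\ln(1+\theta_i)-I(Y;W)\Big\},\\
S_\beta(Y)&=\max\big\{\beta\,\E|Y\cap Y'|-I(Y;Y')\big\}.
\end{align}
The maxima range over all couplings with the given marginal laws, and $Y'$ has the law of $Y$.
\end{definition}

Both quantities are nonnegative. For independent bits of small density, $V_\theta$ is close to the Poisson value $\sum_i\theta_i\Pr(i\in Y)\Pr(i\in W)$. Small densities alone do not guarantee this.

\textbf{Example 1:} Let $Y$ be a random row and $W$ a random column of a $q\times q$ array. They always meet exactly once. For constant $\theta$ we get $V_\theta=\ln(1+\theta)$, while the Poisson value is $\theta$. Here $S_\beta(Y)\ge\beta q-\ln q$ is large.

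We will show that for sparse sets a large $S_\beta$ is the only obstruction. Fix $0<\beta\le1$ and $\Theta>0$, let $0\le\theta_i\le\Theta$, and put $\Sigma=S_\beta(Y)+S_\beta(W)$. In this section the constants in $O(\cdot)$ depend only on $\beta$ and $\Theta$. We couple the sets by revealing their $1$-bits gradually. For a single set this is a form of the negative fields localization of Chen and Eldan \cite{CE}. Step~4 uses the entropy argument behind Montanari's pinning lemma \cite{Mon}.

\emph{Step 1: Coupling by revelation.}
Two probability measures $\mu_t,\nu_t$ start at the laws of $Y,W$. Let $P,Q$ be their vectors of densities and $C,D$ their covariance matrices, with rows $C_i,D_i$. Given nonnegative rates $c_i,a_i,a'_i$ depending on the past, three kinds of events occur at position $i$:
\begin{itemize}
\item with intensity $c_iP_iQ_i$, a \emph{joint} event conditions both measures on containing $i$;
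\item with intensity $a_iP_i$, a \emph{private} event conditions only $\mu_t$ on containing $i$;
\item with intensity $a'_iQ_i$, a private event conditions only $\nu_t$ on containing $i$.
\end{itemize}
We require at most one joint event per position, and bounded $\rho_i=c_iQ_i+a_i$ and $\rho'_i=c_iP_i+a'_i$. Between events let $\dot\mu_t(y)=-\mu_t(y)\sum_i\rho_i(y_i-P_i)$, and likewise for $\nu_t$ with $\rho'$. This drift compensates the jumps, so both measures are martingales. Drawing $Y$ from $\mu_1$ and $W$ from $\nu_1$, independently given the history, therefore produces a coupling.

The density of a history is the product of the intensities of its events, times the exponential of minus the integrated total intensity \cite{Bre}. After multiplication by $\mu_1(y)\nu_1(w)$ it becomes
\[
\mu_0(y)\nu_0(w)\prod c_iy_iw_i\prod a_iy_i\prod a'_iw_i\,
\exp\Big(-\int_0^1\sum_i\big[c_i(Q_iy_i+P_iw_i-P_iQ_i)+a_iy_i+a'_iw_i\big]dt\Big),
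\]
with one product for each kind of event.

Compare this with the following reference experiment. Draw $y$ and $w$ independently. Give each $i\in y\cap w$, independently with probability $\theta_i/(1+\theta_i)$, a joint event at a uniformly random time. Let the private events have intensities $a_iy_i$ and $a'_iw_i$. The logarithm of the ratio of the two densities is
\[
\sum_{i\in y\cap w}\ln(1+\theta_i)+\sum_{\text{joint events}}\ln\frac{c_i}{\theta_i}
-\int_0^1\sum_ic_i(Q_iy_i+P_iw_i-P_iQ_i)\,dt.
\]
By data processing its expectation is at least $I(Y;W)$. Given the history up to time $t$, the bits $Y_i,W_i$ have means $P_i,Q_i$. Hence
\begin{equation}\label{eqvalue}
\E\sum_{i\in Y\cap W}\ln(1+\theta_i)-I(Y;W)\ge
\E\int_0^1\sum_ic_iP_iQ_i\ln\frac{e\theta_i}{c_i}\,dt.
\end{equation}
The history may also record further events or labels that leave both measures unchanged. They are given the same intensities or conditional probabilities in the reference experiment and cancel from the ratio.

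\emph{Step 2: Growth of the densities.}
Suppose that $\rho_i=0$ whenever $P_i=1$. Then $(\mu_t,\mu_t)$ is itself a process of the above kind. Its joint events are all the events that condition $\mu_t$, with $c_i=\rho_i/P_i$. (Positions with $P_i=0$ are omitted from all quotients.) It couples two copies $Y,Y'$ with $\E|Y\cap Y'|=\E\|P(1)\|^2$.

Apply (\ref{eqvalue}) with all $\theta_i$ replaced by $e^{\beta/2}-1\ge\beta/2$. Since $\ln x\le x$, the integrand is at least $-2\|\rho\|^2/\beta$. Subtracting the result from $\beta\E\|P(1)\|^2-I(Y;Y')\le S_\beta(Y)$ gives
\[
\frac\beta2\,\E\|P(1)\|^2\le S_\beta(Y)+\frac2\beta\,\E\int_0^1\|\rho\|^2dt.
\]
We may stop a process early or run it at double speed. With $M=8/\beta^2$ we therefore have
\begin{equation}\label{eqgrow}
\E\|P(t)\|^2\le M\Big(S_\beta(Y)+\E\int_0^t\|\rho\|^2\Big)\qquad(0\le t\le2).
\end{equation}

\emph{Step 3: Choice of the rates.}
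Let $K>1$ and $0<\eta,\delta<\frac12$ be parameters, and assume that all densities of $Y$ and $W$ are at most $\delta$. Define a concave function by
\[
\chi(0)=0,\qquad\chi'(x)=\min\{1,(\delta/x)^\eta\}.
\]
Then $\omega(x)=\chi(x)/x\le1$ is nonincreasing, and $-\chi''(x)\le\eta/x$ almost everywhere. For $0<u\le1$ we have $\chi'(ux)\le u^{-\eta}\chi'(x)$, and integration over $u$ gives $(1-\eta)\omega(x)\le\chi'(x)$.

Position $i$ is \emph{active} until the first time $\tau_i$ at which one of the inequalities
\begin{equation}\label{eqactive}
P_i<KQ_i,\qquad Q_i<KP_i,\qquad P_i<\tfrac12,\qquad Q_i<\tfrac12
\end{equation}
fails. We set $c_i=\theta_i\omega(P_i)\omega(Q_i)$ at active positions and $c_i=0$ elsewhere. At all positions we set $a_i=\|C_i\|$ and $a'_i=\|D_i\|$. For a fixed active set these rates are Lipschitz functions of the state, and there are at most $2n$ events. So the process is well defined, and step~2 applies to both measures.

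Put $T=\sum_i\|C_i\|^3/P_i$. Conditioning on $i$ moves $P$ by $C_i/P_i$ and has total intensity $\rho_iP_i$. Hence
\[
\E\|P(t)\|^2-\|P(0)\|^2=\E\int_0^t\sum_i\frac{\rho_i\|C_i\|^2}{P_i}\ge\E\int_0^tT.
\]
Moreover $\|\rho\|^2\le2\Theta^2\|Q\|^2+2\|C\|^2$, and $\|C\|^2\le T/z+z^2\|P\|^2$ for every $z>0$. With $z=4M$, the term involving $T$ in (\ref{eqgrow}) is at most half of the left hand side. We absorb it, add the corresponding inequality for $Q$, and apply Gronwall's lemma to get
\begin{equation}\label{eqbudget}
\E\|P(1)\|^2+\E\int_0^1\left(T+\|C\|^2+\|\rho\|^2\right)dt=O(\Sigma).
\end{equation}
The same holds for the second measure. The bound does not depend on $K,\eta,\delta$.

\emph{Step 4: Truncated covariances.}
For $k\ge1$ let $L_k=2^{6^k}$ and $\Lambda_k=L_k^4$. Let $C^{(k)}$ arise from $C$ by replacing all entries $C_{il}>\Lambda_kP_iP_l$ by zero, and let $\xi_k$ be its distance from the cone of positive semidefinite matrices. Define $D^{(k)}$ and $\xi'_k$ in the same way from $D$ and $Q$. We claim that
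\begin{equation}\label{eqpsd}
\sum_{k\ge1}\E\int_0^1\left(\xi_k^2+\xi_k'^2\right)dt=O(\Sigma).
\end{equation}

Fix $t\le1$ and the history up to $t$. For the sake of the analysis, continue $\mu_t$ by private events alone, at the constant rates $a_i=P_i=P_i(t)$. Switch a rate off once its bit is certain. Let $p_i(L)$ and $p_{il}(L)$ be the probabilities of containing $i$ and $\{i,l\}$ after a further time $L$, and let $\E'$ denote expectation in this continuation. Running it for time $L$ is the same as running it for time $1$ at rates $LP_i$. By (\ref{eqgrow}) and (\ref{eqbudget}),
\begin{equation}\label{eqN}
N_k:=L_k^{-2}\,\E'\|p(L_k)\|^2\quad\text{satisfies}\quad\E N_k=O(\Sigma).
\end{equation}

Let $\Gamma(L)$ be the covariance matrix of the martingale $p(L)$. Its increments are positive semidefinite. So is $\bar C(L)=C-\Gamma(L)$, which has entries $\E'(p_{il}-p_ip_l)$. Such matrices have nonnegative inner products, so $\Delta_k=\Gamma(L_{k+1})-\Gamma(L_k)$ satisfies
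\begin{equation}\label{eqinc}
\sum_k\|\Delta_k\|^2\le\|C\|^2.
\end{equation}

Next consider $\Phi(L)=\E'\sum_lP_lp_l\ln(p_l/P_l)$. We have $\Phi(0)=0$, and the inequality $u\ln u\le2u\ln L+u^2/L^2$ gives $\Phi(L_k)\le2\|P\|^2\ln L_k+N_k$. With $f_{il}=p_{il}/(p_ip_l)$,
\begin{equation}\label{eqent}
\Phi'(L)=\E'\sum_{i,l}P_iP_l\,p_ip_l\,(f_{il}\ln f_{il}-f_{il}+1)
\ge\frac12\sum_{i,l}\frac{P_iP_l\,\bar C_{il}(L)^2}{2(C_{il}+P_iP_l)-\bar C_{il}(L)}.
\end{equation}
Here we used $f\ln f-f+1\ge(f-1)^2/(2f+2)$ and the Cauchy--Schwarz inequality; the denominator equals $\E'(p_{il}+p_ip_l)$. So there is $L\in[L_k,L_{k+1}]$ for which the last sum in (\ref{eqent}) is at most $4\Phi(L_{k+1})/L_{k+1}$. For this $L$ write
\[
C=\Gamma+\Delta+\bar C,\qquad\Gamma=\Gamma(L_k),\quad\bar C=\bar C(L),\quad\|\Delta\|\le\|\Delta_k\|.
\]

Call $i$ \emph{bad} if $\Gamma_{ii}>L_k^3P_i^2$. Setting the bad rows and columns of $\Gamma$ to zero gives a positive semidefinite matrix $\Gamma^\circ$ with $|\Gamma^\circ_{il}|\le L_k^3P_iP_l$. We bound $\|C^{(k)}-\Gamma^\circ\|^2$ in three parts.
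\begin{enumerate}
\item Entries with a bad index. We have $\sum_{i\text{ bad}}P_i^2\le N_k/L_k$. By H\"older's inequality these entries contribute at most
\[
2\sum_{i\text{ bad}}\|C_i\|^2\le2T^{2/3}(N_k/L_k)^{1/3}\le2L_k^{-1/3}(T+N_k).
\]
\item Other entries with $C_{il}>\Lambda_kP_iP_l$. Here $|\Gamma_{il}|\le C_{il}/L_k$, so they contribute at most $L_k^{-2}\|C\|^2$.
\item The remaining entries. Here $x=|C_{il}-\Gamma_{il}|\le2\Lambda_kP_iP_l$. Either $x\le2|\Delta_{il}|$, or $x/2\le|\bar C_{il}|\le3\Lambda_kP_iP_l$. In the second case the denominator in (\ref{eqent}) is at most $7\Lambda_kP_iP_l$, so $x^2$ is at most $28\Lambda_k$ times the corresponding term of that sum. These entries contribute at most $4\|\Delta_k\|^2+112\Lambda_k\Phi(L_{k+1})/L_{k+1}$.
\end{enumerate}
As $\Lambda_k/L_{k+1}=L_k^{-2}$, we find
\[
\xi_k^2\le4\|\Delta_k\|^2+O\big(L_k^{-1/3}\big)\left(T+\|C\|^2+\|P\|^2+N_k+N_{k+1}\right).
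\]
Now (\ref{eqbudget}), (\ref{eqN}) and (\ref{eqinc}), together with their analogues for $D$, prove (\ref{eqpsd}).

\emph{Step 5: The joint intensity hardly decreases.}
We return to the process of step~3 and study
\[
\Psi(t)=\sum_l\theta_l\,\chi\big(P_l(t\wedge\tau_l)\big)\,\chi\big(Q_l(t\wedge\tau_l)\big).
\]
Its initial value is the Poisson value, and its active terms add up to $\sum_lc_lP_lQ_l$. Assume $\omega(\frac12)\le1/K$. Whenever (\ref{eqactive}) fails at $l$, we then have $\chi(P_l)\chi(Q_l)\le(P_l^2+Q_l^2)/K$. By optional stopping and (\ref{eqbudget}), the inactive terms have total expectation $O(\Sigma/K)$. Since $c_i\le\theta_i$, inequality (\ref{eqvalue}) gives
\begin{equation}\label{eqVPsi}
V_\theta(Y,W)\ge\int_0^1\E\Psi(t)\,dt-O(\Sigma/K).
\end{equation}

Suppose that an event moves an active pair $(P_l,Q_l)$ to $(P_l^+,Q_l^+)$. Together with its compensating drift, it contributes to the drift of $\Psi$ its intensity times $\theta_l$ times
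\begin{align*}
&\big[\chi(P_l^+)-\chi(P_l)\big]\big[\chi(Q_l^+)-\chi(Q_l)\big]\\
&\quad+\chi(Q_l)\big[\chi(P_l^+)-\chi(P_l)-\chi'(P_l)(P_l^+-P_l)\big]\\
&\quad+\chi(P_l)\big[\chi(Q_l^+)-\chi(Q_l)-\chi'(Q_l)(Q_l^+-Q_l)\big].
\end{align*}
From $-\chi''(x)\le\eta/x$ and $f\ln f-f+1\le(f-1)^2$, the bracket in the second line is at least $-\eta(P_l^+-P_l)^2/P_l$. Also $\chi(Q_l)\le KP_l$, and the third line is symmetric. The expected sum of squared jumps is $O(\Sigma)$ by (\ref{eqbudget}). So these two lines lower $\E\Psi(t)$ by at most $O(K\eta\Sigma)$.

The first line vanishes for private events. For joint events it adds up to
\begin{equation}\label{eqdrift}
\sum_{i,l}c_ic_l\,\sigma_{il}\,C_{il}D_{il},
\end{equation}
where $\sigma_{il}$ is the product of the two chord slopes of $\chi$, divided by $\omega(P_l)\omega(Q_l)$. Concavity gives $0\le\sigma_{il}\le1$.

Given an integer $k_0\ge1$, we use (\ref{eqpsd}) to choose $k\in(k_0,2k_0]$ with $\E\int_0^1(\xi_k^2+\xi_k'^2)\,dt=O(\Sigma/k_0)$. Let $i,l$ be active. If neither $C_{il}$ nor $D_{il}$ is removed by the truncation, then $P_l^+\le(1+\Lambda_k)P_l$ and $Q_l^+\le(1+\Lambda_k)Q_l$. Hence
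\[
\sigma_{il}\ge\sigma_0:=(1-\eta)^2(1+\Lambda_{2k_0})^{-2\eta}.
\]
If $C_{il}$ is removed, then $D_{il}\ge-Q_iQ_l\ge-K^2C_{il}/\Lambda_k$, and symmetrically if $D_{il}$ is removed. Therefore (\ref{eqdrift}) is at least
\[
\sum_{i,l}c_ic_lC^{(k)}_{il}D^{(k)}_{il}
-\Theta^2\left(1-\sigma_0+K^2/\Lambda_k\right)\left(\|C\|^2+\|D\|^2\right).
\]
Replace $C^{(k)},D^{(k)}$ by their projections onto the positive semidefinite cone. This changes the sum by at most $\Theta^2(\xi_k\|D\|+\xi'_k\|C\|)$, and it makes the sum nonnegative by the Schur product theorem. Integrating and using the Cauchy--Schwarz inequality, we obtain from (\ref{eqVPsi})
\[
V_\theta(Y,W)\ge\Psi(0)-O(\Sigma)\left(K^{-1}+K^2/\Lambda_{k_0}+k_0^{-1/2}+K\eta+1-\sigma_0\right).
\]
The last factor is made as small as we like by choosing first $K$, then $k_0$, then $\eta$. Finally we choose $\delta$ so small that $\omega(\frac12)\le1/K$. This proves:

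\begin{theorem}\label{thmover}
For $0<\beta\le1$ and $\Theta,\eps>0$ there is $\delta>0$, independent of $n$, with the following property. If all densities of $Y$ and $W$ are at most $\delta$ and $0\le\theta_i\le\Theta$, then
\[
V_\theta(Y,W)\ge\sum_i\theta_i\Pr(i\in Y)\Pr(i\in W)-\eps\big(S_\beta(Y)+S_\beta(W)\big).
\]
\end{theorem}

\section{The cost of covering}\label{seccover}
The obstruction in theorem~\ref{thmover} is of no use to the code designer, because a set with large $S_\beta$ is easily covered in part by its own copies. To make this precise we allow $d$ codes $X^{(1)},\dots,X^{(d)}$. Only $d=1$ is needed before section~\ref{secclass}.

For $\rr=(r_1,\dots,r_d)$, take $r_j$ independent words of the $j$-th code for each $j$, and let $G_\rr(w)$ be the probability that their union contains $w$. For a random set $W$ put
\[
\ell_\rr(W)=-\E\ln G_\rr(W).
\]
This cost is nonincreasing in $\rr$, and it satisfies
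\begin{equation}\label{eqsub}
-\ln\E G_\rr(W)\le\ell_\rr(W),\qquad
\ell_{\rr+\rr'}(W\cup W')\le\ell_\rr(W)+\ell_{\rr'}(W').
\end{equation}

Write $W\preceq B$ if there is a coupling with $W\subseteq B$. In that case $S_\beta(W)\le S_\beta(B)$. Indeed, a coupling of two copies of $W$ extends through independent channels to two copies of $B$, with no smaller overlap and no larger mutual information.

Let $e_j$ be the $j$-th unit vector. If $Y\preceq X^{(j)}$, then $G_{\rr+e_j}(w)\ge\E G_\rr(w\setminus Y)$. Change the law of $Y$ to its conditional law given $W=w$ and apply Jensen's inequality. For any coupling of $W$ and $Y$ this gives
\begin{equation}\label{eqstep}
\ell_{\rr+e_j}(W)\le\ell_\rr(W\setminus Y)+I(W;Y).
\end{equation}

We also need a form of the usual counting bound. Let $W\preceq X^{(j)}$ have densities $w_i$, and let $U$ be the union of independent copies $W_1,\dots,W_m$. Given $W_1=w$ the event $U\supseteq w$ is certain. So $-\ln\Pr(U\supseteq w)$ is at most the divergence of the conditional law of $U$ from its unconditional law, and
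\[
\ell_{me_j}(W)\le I(W_1;U)\le H(U)/m.
\]
A bit of mean $u$ has entropy at most $2\sqrt{u(1-u)}$. Hence
\begin{equation}\label{eqcrude}
\ell_{me_j}(W)\le2\sum_i\sqrt{w_ie^{-mw_i}/m}.
\end{equation}

Now suppose that sets $Y^{(j)}\preceq X^{(j)}$ all lie within $n'$ given positions and have densities at most $1/R$. Let $0<\beta\le\frac18$, $R\ge1/\beta$ and $m=\lceil\beta R\rceil$. We first remove what is cheap to cover. Put $W_0=Y^{(j)}$ and $W_{k+1}=W_k\setminus W'_k$, where the coupling of $W_k$ with its copy $W'_k$ attains $S_\beta(W_k)$. Then
\[
\sum_{k<m}\big(S_\beta(W_k)+I(W_k;W'_k)\big)=\beta\big(\E|W_0|-\E|W_m|\big)\le\beta n'/R.
\]
By (\ref{eqstep}), one of these sets $B^{(j)}=W_k$ satisfies
\begin{equation}\label{eqpeel}
S_\beta(B^{(j)})\le\frac{n'}{R^2},\qquad
\ell_\rr(Y^{(j)})\le\ell_{\rr-me_j}(B^{(j)})+\frac{\beta n'}{R}\quad\text{whenever }r_j\ge m.
\end{equation}
The set $B^{(j)}$ does not depend on $\rr$, which is what will let us compare different weights. Denote its densities by $b^{(j)}_i$, and put $\lambda_i(\kk)=\sum_hk_hb_i^{(h)}$.

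Fix $A\ge1$ and define $x_0$ by $g(x_0)=\beta^{-2}$. Take $R$ so large that theorem~\ref{thmover} applies to densities at most $1/R$, with $\Theta=\exp(\beta^{-2})$ and $\eps=\beta/(dA)$. We show by induction on $|\kk|=\sum_hk_h$ that every $W\preceq B^{(j)}$ satisfies
\begin{equation}\label{eqind}
\ell_{me_j+\kk}(W)\le\sum_iw_i\,g\big(x_0+\lambda_i(\kk)\big)+\frac{\beta n'}{R}+\frac{2\eps|\kk|n'}{R^2}.
\end{equation}
For $\kk=0$ this follows from (\ref{eqcrude}), since $2\sqrt{w_i/m}\le\beta^{-2}w_i+\beta^2/m$.

To pass from $\kk$ to $\kk+e_h$, put $x_i=x_0+\lambda_i(\kk)$ and $\theta_i=-g'(x_i)$. The function $g$ solves $-g'=e^g-1$, so $\ln(1+\theta_i)=g(x_i)$ and $\theta_i\le\Theta$. Couple $W$ with $B^{(h)}$ so as to attain $V_\theta$. Apply (\ref{eqstep}), and use the induction hypothesis for $W\setminus B^{(h)}$. The first sum in (\ref{eqind}) is then replaced by
\[
\sum_iw_ig(x_i)-V_\theta(W,B^{(h)})\le
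\sum_iw_i\big[g(x_i)+b^{(h)}_ig'(x_i)\big]+\frac{2\eps n'}{R^2}.
\]
The bracket is at most $g(x_i+b_i^{(h)})$ by convexity, which completes the induction.

For $\rr\in[R,AR]^d$ take $\kk=\rr-2me_j$, so that $\lambda_i(\kk)\ge(1-4\beta)\lambda_i(\rr)$. Then (\ref{eqpeel}) and (\ref{eqind}) give
\[
\ell_\rr(Y^{(j)})\le\sum_ib_i^{(j)}g\big((1-4\beta)\lambda_i(\rr)\big)+4\beta n'/R.
\]
Rename $(1-4\beta)b_i^{(h)}$ as $b_i^{(h)}$. This puts a factor $(1-4\beta)^{-1}\le1+8\beta$ in front of a sum whose terms are at most $1/(2R)$ by (\ref{eqg}). Dropping the factor costs another $4\beta n'/R$. With $\zeta=8\beta$ we have shown:

\begin{lemma}\label{lemwindow}
For $d,A\ge1$ and $0<\zeta\le1$ there is $R_0$ such that the following holds for $R\ge R_0$. Let $Y^{(j)}\preceq X^{(j)}$ lie within $n'$ given positions and have densities at most $1/R$. Then there are $b_i^{(j)}\in[0,1]$, vanishing outside these positions, such that for all $j$ and all integer vectors $\rr\in[R,AR]^d$
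\[
\ell_\rr(Y^{(j)})\le\sum_ib_i^{(j)}g\Big(\sum_hr_hb_i^{(h)}\Big)+\frac{\zeta n'}{R}.
\]
Terms with $b_i^{(j)}=0$ are read as zero.
\end{lemma}

\section{False drop curves of a single code}\label{seccurve}
Let $X$ have densities $p_i$, and ignore the positions with $p_i=0$. Lemma~\ref{lemwindow} handles weights within a bounded ratio. This will suffice, because position $i$ matters only when $r$ is comparable to $1/p_i$. We say that an error term $e(r)\ge0$, defined for $r\ge r_0$, has \emph{size} $\alpha$ if
\[
r\,e(r)\le\alpha n\ \text{ for all }r\ge r_0,\qquad\sum_{r\ge r_0}e(r)\le\alpha n.
\]

Fix $0<\alpha\le\frac14$ and let $r\ge1/\alpha$. Set aside $m=\lceil\alpha r\rceil\le2\alpha r$ of the $r$ words. By (\ref{eqcrude}), they cover the part of $X$ in any chosen set of positions at a cost of at most $\kappa(rp_i)/r$ for position $i$, where
\[
\kappa(x)=2\sqrt{xe^{-\alpha x}/\alpha}.
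\]
As $\kappa(x)/x$ decreases, we have $\kappa(rp)/r\le\int_{(r-1)p}^{rp}\kappa(x)\,dx/x$. Choose $K\ge2$ so that $\kappa\le\alpha$ outside $[1/K,K]$ and the integral of $\kappa(x)/x$ outside $[1/K,K-1]$ is at most $\alpha$. The positions with $rp_i\notin[1/K,K]$ then cause an error of size $\alpha$.

Give position $i$ the \emph{level} $\lfloor\log_{K^3}(1/p_i)\rfloor$. Choose an integer $u\ge2$ with $\sup\kappa+\int_0^\infty\kappa(x)\,dx/x\le\alpha u$. Some residue class of levels modulo $u$ holds at most $n/u$ positions. Covering these by the reserved words causes another error of size $\alpha$.

The other integer levels fall into runs $v,\dots,v+u-2$. To such a run we assign the weights
\[
K^{3v-1}\le r<K^{3(v+u)-1}.
\]
Every weight is assigned to exactly one run, and the positions of all other runs have $rp_i\notin[1/K,K]$. Apply lemma~\ref{lemwindow} to the part of $X$ in the $n'$ positions of the run, with
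\[
R=\tfrac12K^{3v-1},\qquad A=2K^{3u},\qquad\zeta=\alpha/A.
\]
We have $r-m\in[R,AR]$, and $R\ge R_0$ as soon as $r\ge r_0:=\max\{AR_0,1/\alpha\}$. The error $\zeta n'/R$ occurs only for weights $r\le AR$. Taken over all runs, it therefore has size $\alpha$. Put $b_i=0$ at positions that receive no value in this way.

By (\ref{eqsub}), $\cE(r)$ is at most $\sum_ib_ig((1-2\alpha)rb_i)$ plus an error of size $3\alpha$. Rename $(1-2\alpha)b_i$ as $b_i$, which adds at most $4\alpha\sum_ib_ig(rb_i)$. By (\ref{eqg}) we have $rb\,g(rb)\le(\ln2)^2$ and $\sum_{r\ge1}b\,g(rb)\le\pi^2/6$, so this last error has size $7\alpha$. Taking $\alpha\le\eps/10$ we arrive at our main result.

\begin{theorem}\label{thmmain}
For every $\eps>0$ there is $r_0$ such that every code, of any length $n$, admits numbers $b_1,\dots,b_n\in[0,1]$ with
\[
\cE(r)\le\sum_{i=1}^nb_i\,g(rb_i)+e(r)\qquad\text{for all }r\ge r_0,
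\]
where $0\le e(r)\le\eps n/r$ and $\sum_{r\ge r_0}e(r)\le\eps n$. In particular the area law (\ref{eqarea}) holds.
\end{theorem}

\textbf{Example 2:} A \emph{block code} chooses one uniformly random bit in each of several disjoint blocks, independently. A block of size $q\ge2$ contributes
\[
-\ln\big(1-(1-1/q)^r\big)=g\Big(r\ln\frac q{q-1}\Big)
\]
to $\cE(r)$. For a single block of size $n\to\infty$ and fixed $r_0$, the sum over $r\ge r_0$ is $(\pi^2/6+o(1))n$. So the constant in the area law cannot be lowered.

Block codes realize every curve that appears in theorem~\ref{thmmain}. Let $b_i\in[0,1]$ be arbitrary and $0<\eps<1$. Give each position with $b_i>0$ the least size of the form $q=\lceil(1+\eps)^k\rceil$, $k\ge1$, that is at least $1/b_i$. Group the positions of size $q$ into blocks of size $q$, leaving fewer than $q$ unused.

The function $\gamma(x)=xg(x)$ satisfies $|x\gamma'(x)|\le1$, and $\gamma\le\eps$ outside some interval $[1/K,K]$. Let $r_0\le r\le n/r_0$, with $r_0$ large in terms of $\eps$. A position with $rb_i\in[1/K,K]$ has $r/K\le q\le3Kr$. If it is used, its share of the exponent is
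\[
\frac1q\,g\Big(r\ln\frac q{q-1}\Big)=\frac{\gamma(rb_i)+O(\eps)}{r}.
\]
At most $O(Kr/\eps)\le\eps n$ such positions are unused. The blocks with $r/K\le q\le3Kr$ thus contribute at least $\sum_ib_ig(rb_i)-O(\eps n/r)$.

Longer queries need only one more estimate. For any code, Jensen's inequality gives $\vartheta_{r,s}\ge\vartheta_r^s$. In a block code, a block with $Z$ occupied bits contributes the factor $\E(Z/q)^s\le1$. Changing one of the $r$ words changes $Z$ by at most one, so $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2r/8}$ by the bounded differences inequality \cite{McD}. With $z=\E Z$ and $x\le e^{x-1}$ this gives
\[
\E(Z/q)^s\le(z/q)^s\exp\big(s^2r/(8z^2)\big).
\]
For $r/K\le q\le3Kr$ we have $z\ge c(K)r$ with $c(K)>0$, and there are at most $Kn/r$ such blocks. The total loss in the exponent is $O_K(ns^2/r^2)$, which is at most $\eps ns/r$ for $s\le r/r_0$. After adjusting $\eps$ we obtain:

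\begin{theorem}\label{thmblock}
For every $\eps>0$ there is $r_0$ such that to every code $X$ there corresponds a block code $\tilde X$ of the same length with
\[
\vartheta_{r,s}(\tilde X)\le e^{\eps ns/r}\,\vartheta_{r,s}(X)
\qquad\text{for all }r_0\le r\le n/r_0\text{ and }1\le s\le r/r_0.
\]
\end{theorem}

We can now describe the curves in the limit.

\begin{definition}
A function $f\ge0$ on $(0,\infty)$ is \emph{attainable} if there is a sequence of codes and scales with $R\to\infty$ and $n/R\to\infty$ such that $\liminf\frac Rn\cE(\lceil xR\rceil)\ge f(x)$ for every $x>0$.
\end{definition}

For a probability measure $\nu$ on $(0,\infty)$ put
\begin{equation}\label{eqfnu}
f_\nu(x)=\int y\,g(xy)\,d\nu(y).
\end{equation}
As a function of $y$, the integrand is continuous and vanishes at $0$ and $\infty$. Choose the $b_i$ so that the empirical distribution of the numbers $Rb_i$ tends to $\nu$. The block construction then shows that $f_\nu$ is attainable.

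Conversely, let $f$ be attainable and apply theorem~\ref{thmmain} with $\eps\to0$ slowly. Along a subsequence, the empirical distributions of the $Rb_i$ converge vaguely on $(0,\infty)$ to a measure of mass at most one. Adding mass if necessary gives $f\le f_\nu$. Finally, all $f_\nu$ are continuous and have integral $\pi^2/6$, so $f_\nu\le f_{\nu'}$ forces equality. In sum:

\begin{theorem}\label{thmcurves}
A function $f\ge0$ is attainable if and only if $f\le f_\nu$ for some probability measure $\nu$. The maximal attainable functions are exactly the $f_\nu$, and each encloses the area $\pi^2/6$.
\end{theorem}

\textbf{Example 3:} Suppose that the weights range over $[R,AR]$ and we want $\cE(r)\gtrsim cn/r$ throughout, that is, $f(x)\ge c/x$ on $[1,A]$. The area forces $c\le\pi^2/(6\ln A)$. If $\ln y$ is uniform on $[-\ln A-h,h]$ under $\nu$, then for $1\le x\le A$
\[
xf_\nu(x)\ge\frac1{\ln A+2h}\int_{e^{-h}}^{e^h}g(y)\,dy.
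\]
With $h=\sqrt{\ln A}$ we see that the best constant is
\[
c=(1+o(1))\frac{\pi^2}{6\ln A}\qquad(A\to\infty).
\]
The code devotes equally many positions to each octave of block sizes. Geometrically graded densities are familiar from probabilistic counting \cite{FM}.

An isotropic code has a single density $p$, and (\ref{eqcrude}) gives $r\cE(r)/n\le2\sqrt{rpe^{-rp}}$. Use this at $r=R$ if $ARp\le\ln A$ and at $r=AR$ otherwise. For $A\ge e$ it yields $c\le2\sqrt{(\ln A)/A}$. So an isotropic code loses a power of $A$, where a logarithm is all that is necessary.

\section{Several classes of descriptors}\label{secclass}
In \cite{Gun08} descriptors of different frequencies receive different code word distributions. We therefore consider $d$ classes with arbitrary codes $X^{(1)},\dots,X^{(d)}$, and a record with $r_h$ descriptors of class $h$. Let $e^{-\cE_j(\rr)}$ be the probability that it survives a query for one further descriptor of class $j$.

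Let $\rr\in[R,AR]^d$, and reserve $m=\lceil\alpha R\rceil$ words of class $j$ for the positions where $X^{(j)}$ has density above $K/R$. With $K$ chosen from $\kappa$ as at the start of section~\ref{seccurve}, this costs at most $\alpha n/R$. Apply lemma~\ref{lemwindow} to the remaining parts of the $d$ codes, with $R/K$, $AK$ and $\alpha/K$ in place of $R$, $A$ and $\zeta$. Evaluate it at $\rr-me_j$, at a further cost of $\alpha n/R$. Rescaling all $b_i^{(h)}$ by $1-2\alpha$ as before costs at most $2\alpha n/R$. With $\alpha=\eps/(4dA)$ and (\ref{eqg}) we get:

\begin{theorem}\label{thmclass}
Let $d,A\ge1$ and $0<\eps\le1$, and let $R$ be sufficiently large in terms of these. For any $d$ codes of length $n$ there are $b_i^{(j)}\ge0$ such that for all integer vectors $\rr\in[R,AR]^d$ and all $j$
\[
\cE_j(\rr)\le\sum_ib_i^{(j)}g\Big(\sum_hr_hb_i^{(h)}\Big)+\frac{\eps n}{R},
\qquad
\sum_{j=1}^dr_j\,\cE_j(\rr)\le\big((\ln2)^2+\eps\big)n.
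\]
\end{theorem}

For a known $\rr$ and $n/R\to\infty$, every division of the total $(\ln2)^2n$ among the classes is attained asymptotically. Give class $j$ its own share of the positions and cut it into blocks of size $\lceil r_j/\ln2\rceil$. To first order, nothing is gained by designing the words of one class to avoid those of another.

\section{Sources of random weight}\label{secsource}
We return to one code and let the record weight have the generating function $\Pi(t)=\sum_r\Pi_rt^r$, which may depend on $n$. The quantity to be minimized is $\bar\vartheta=\sum_r\Pi_r\vartheta_r$. Put
\[
a(r)=-\ln\sum_{k\ge r}\Pi_k,\qquad
M=\min_{r\ge1}\Big(a(r)+\frac{(\ln2)^2n}{r}\Big),
\]
and let $r_*$ attain the minimum. We assume $r_*\to\infty$ and $n/r_*\to\infty$. Since $\vartheta_r$ increases with $r$, theorem~\ref{thmmain} gives, for every code,
\[
\bar\vartheta\ge e^{-a(r_*)}\vartheta_{r_*}\ge e^{-(1+o(1))M}.
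\]

Suppose now that $a$ is convex, with the value $+\infty$ allowed. This holds for every log-concave weight distribution, and hence whenever the source bits are independent. Write $\lambda=(\ln2)^2n/r_*^2$. Comparing $r_*$ with its neighbors gives
\[
a(r_*+1)-a(r_*)\ge(1-o(1))\lambda,\qquad a(r_*)-a(r_*-1)\le(1+o(1))\lambda.
\]
Take $\lfloor n/q\rfloor$ blocks of size $q=\lceil r_*/\ln2\rceil$. By example~2, the function $\cE$ of this code is convex, with value $(1+o(1))\lambda r_*$ and slope $-(1+o(1))\lambda$ at $r_*$. Convexity of both functions gives $a(r)+\cE(r)\ge M-o(\lambda r_*)$ uniformly for $1\le r\le2r_*$. For larger $r$ the same bound holds for $a(r)$ alone.

Thus $\vartheta_r\le\min\{1,e^{a(r)-M'}\}$ for all $r$, with $M'=(1-o(1))M$. Under $\Pi$ we have $\Pr(a(r)\ge x)\le e^{-x}$, so $\bar\vartheta\le(1+M')e^{-M'}$. Since $M\to\infty$, this proves:

\begin{theorem}\label{thmsource}
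Let the source weight be log-concave, and let $r_*\to\infty$ and $n/r_*\to\infty$. The minimum of $\bar\vartheta$ over all codes is $e^{-(1+o(1))M}$. It is attained to this accuracy by equal blocks of size $\lceil r_*/\ln2\rceil$.
\end{theorem}

\textbf{Example 4:} Let the weight be Poisson distributed with mean $\bar r$. The rule $\Pi(1-p)=\frac12$ of \cite{Gun08} selects the density $p=(\ln2)/\bar r$. If $\bar r\ll n\ll\bar r^2$, then $r_*\sim\bar r$, and theorem~\ref{thmsource} confirms this density.

If instead $\bar r>\ln2$ is fixed and $n\to\infty$, then $a(r)\sim r\ln r$, and the optimum is
\[
\ln(1/\bar\vartheta)\sim(\ln2)\sqrt{2n\ln n}.
\]
At the fixed density $p$, inequality (\ref{eqcrude}) gives $\cE(r)\le2$ for $r=\lceil2(\ln n)/p\rceil$. The rule then achieves only $\ln(1/\bar\vartheta)=O(\ln n\ln\ln n)$. In long strings, half of the bits should be turned on by a record of the critical weight $r_*$, which can be far heavier than a typical one.

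\begin{thebibliography}{99}
\bibitem{Blo70} B.~H. Bloom, ``Space/time trade-offs in hash coding with allowable errors,'' \emph{Commun. ACM}, vol.~13, no.~7, pp.~422--426, 1970.
\bibitem{Gun08} B.~G\"unther, ``On the probability distribution of superimposed random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, pp.~3206--3210, 2008.
\bibitem{Rob79} C.~S. Roberts, ``Partial-match retrieval via the method of superimposed codes,'' \emph{Proc. IEEE}, vol.~67, no.~12, pp.~1624--1642, 1979.
\bibitem{KS64} W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, no.~4, pp.~363--377, 1964.
\bibitem{AGG} N.~Alon, S.~Gilboa, and S.~Gueron, ``A probabilistic variant of Sperner's theorem and of maximal $r$-cover free families,'' arXiv:1803.07591.
\bibitem{HMST} Z.~Hunter, A.~Milojevi\'c, B.~Sudakov, and I.~Tomon, ``Disjoint pairs in set systems and combinatorics of low rank matrices,'' arXiv:2411.13510.
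\bibitem{DVPS} A.~G. D'yachkov, I.~V. Vorobyev, N.~A. Polyanskii, and V.~Yu. Shchukin, ``Almost disjunctive list-decoding codes,'' arXiv:1407.2482.
\bibitem{MT} M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: optimal two-stage algorithms,'' arXiv:0706.3104.
\bibitem{PSW} R.~Pagh, G.~Segev, and U.~Wieder, ``How to approximate a set without knowing its size in advance,'' arXiv:1304.1188.
\bibitem{CE} Y.~Chen and R.~Eldan, ``Localization schemes: a framework for proving mixing bounds for Markov chains,'' in \emph{Proc. 63rd IEEE Symp. Foundations of Computer Science}, 2022.
\bibitem{Mon} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, pp.~385--403, 2008.
\bibitem{Bre} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989, pp.~148--188.
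\bibitem{FM} P.~Flajolet and G.~N. Martin, ``Probabilistic counting algorithms for data base applications,'' \emph{J. Comput. Syst. Sci.}, vol.~31, no.~2, pp.~182--209, 1985.
\end{thebibliography}

\end{document}
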